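# Learning to Solve Problems from Optimally Few Exercises

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student can learn from a shuffled pile of practice problems that comes with no solutions and no marks of difficulty. We determine how large the pile must be. In the problem reduction model of learning from exercises, Tadepalli (2008) gave a sample size quadratic in the maximum difficulty $L$, assuming difficulty labels and a routine that solves and generalizes each level. We show that for every finite hypothesis space $\mathcal F$, $O(\frac L\epsilon(\ln|\mathcal F|+\ln\frac1\delta))$ exercises and a polynomial amount of search suffice without either assumption, even when problems have many solutions. More search reduces this number further. With branching factor $b$ and a search budget $b^k$ above a fixed polynomial threshold, the optimal worst-case number of exercises is
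$$\Theta\Big(\frac{L}{k\epsilon}\Big(\frac{\log_b|\mathcal F|}{k}+\ln\frac1\delta\Big)\Big).$$
For spaces of Natarajan dimension $d$ it is $\Theta(\frac L{k\epsilon}(d+\ln\frac1\delta))$. These general results bound search in the domain, not total computation. For non-overlapping control rules from a pool of polynomial size, the whole algorithm runs in polynomial time.

**Keywords:** Learning from exercises, speedup learning, PAC learning, problem reduction, sample complexity.

# 1 Introduction

Practice is useful when it lies just beyond what a student can already do. Someone who can integrate powers and sines will soon discover how to integrate their sum, but gains nothing from an integral that needs ten unfamiliar steps. Teachers therefore set the intermediate steps of hard problems as problems in their own right.

Natarajan (1989a) formalized this as *learning from exercises*, and Tadepalli (2008) extended the model to problem reduction, where solutions are trees. An exercise is a random node of the teacher's solution tree for a random problem, presented without its solution. Tadepalli's main theorem states that
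$$\frac{L^2}{\epsilon}\Big(\ln B+\ln\frac L\delta\Big)\tag{1}$$
exercises give error $\epsilon$ with confidence $1-\delta$. Here $L$ is the maximum difficulty, which bounds the size of the trees. The number $B$ counts the regions on which a hypothesis can fail, and for control rules he bounds it by the size of the hypothesis space $\mathcal F$.

That theorem needs every exercise to be labeled with its difficulty. It also needs a routine, Solve-and-Generalize, which fits one hypothesis to the exercises of a level without losing anything solved at lower levels. This is a strong requirement when problems have several solutions, since the solutions found by the learner may not fit any one hypothesis. In Section 5 we show that such a routine can need exponential search even for lookup tables.

This paper makes three contributions. First, we remove the labels, the levels and the routine, and obtain a sample size linear in $L$. Second, we determine up to constant factors how the number of exercises depends on the amount of search, for finite spaces and for spaces of finite dimension. Third, we give polynomial-time consequences: control rules from a pool of polynomial size can be learned without unique solutions, and (1) can be sharpened under its original hypotheses.

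Our algorithm maintains a randomized problem solver. Given an exercise, it scores each possible reduction by the factor by which that reduction would change the solver's chance of success. The teacher's reduction may score badly on a particular exercise. Over a whole solution tree, however, these factors cancel except near the root, and what remains is large whenever the solver usually fails there. Persistent failure would therefore drive the teacher's cumulative score above a limit that it cannot exceed.

Section 2 gives the preliminaries, and Section 3 presents the model and the main theorem. Section 4 applies it to general hypothesis spaces and proves the matching lower bound. Section 5 treats control rules, and Section 6 returns to the hypotheses of (1). Section 7 discusses related work and limitations, and Section 8 concludes.

# 2 Preliminaries

A *domain* has a countable set $S$ of problems and a set of *moves* $[b]=\{1,\dots,b\}$, where $b\ge2$. Applying move $a$ to problem $x$ either fails or returns a list $R(x,a)$ of subproblems. An empty list means that $x$ is solved outright, which models the goal procedure. The lists at any one problem have total length at most $b$.

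A move may be a single operator or a short composition of operators. Thus the moves are the reduction steps that an exhaustive default problem solver would try, and a polynomial bound on $b$ is an explicit form of Tadepalli's density condition. To *expand* a problem is to compute the results of all its moves. We measure search by the number of expansions.

A *solution* of $x$ is a finite tree with root $x$ in which every node $y$ carries a move $a$ that does not fail and has the children $R(y,a)$. A *policy* is a map $h:S\to[b]$. It *solves* $x$ if following it from $x$ produces a solution, which we denote by $T_h(x)$. A *hypothesis space* $\mathcal F$ is a set of policies.

Fix a lookahead depth $k\ge1$. A *plan* at $x$ is a tree with root $x$ obtained by choosing a move at every node of depth less than $k$. It is *valid* if none of these moves fails. Its *fringe* is the list of its nodes of depth $k$, of which there are at most $b^k$. The plan made by policy $h$ at $x$ is denoted by $h[x]$. All plans at $x$ are determined by at most $1+b+\dots+b^{k-1}\le b^k$ expansions. When $k=1$, a plan is just a move.

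A *strategy* $p$ assigns to each problem $x$ a distribution $p(\cdot\mid x)$ on the plans at $x$. We extend any function $\phi:S\to[0,1]$ to plans by
$$\phi(\sigma)=\prod_{y\in\text{fringe}(\sigma)}\phi(y)\quad\text{if $\sigma$ is valid},\qquad\phi(\sigma)=0\quad\text{otherwise}.$$

In running times, an application of a move, an arithmetic operation and the draw of a uniform random number each take unit time.

# 3 A Model of Learning from Unordered Exercises

The teacher has a target $f\in\mathcal F$ and a distribution $P$ of *natural* problems. The target solves each of them with a tree of at most $L$ nodes. (If it fails on some, condition $P$ on its success.) A monotonic stage structure with maximum difficulty $L$ implies this size bound (Tadepalli, 2008, Proposition 1). We assume only the size bound.

The oracle EXERCISE draws $x$ from $P$ and returns the problem at a uniformly random node of $T_f(x)$. We call the resulting distribution $P_e$, and the problems in its support *exercises*. This is Tadepalli's oracle with the difficulty label withheld. The learner knows $\mathcal F$ and $L$ and may expand problems. It outputs a deterministic solver, whose *error* is the probability that it finds no solution for $x\sim P$.

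We separate search from generalization by means of the following routine, which is never asked to solve anything.

**Definition 1** *A* generalizer *of depth $k$ holds, in round $t$, a strategy $p_t$ from which plans can be drawn. It then receives a problem $x_t$ and a positive* score *function $c_t$ on the plans at $x_t$, and computes $p_{t+1}$. Each draw or update uses at most $b^k$ expansions. It has* regret $\Delta$ *for $\mathcal F$ if, for every input sequence and every $f\in\mathcal F$,*
$$\mathbb E_{\sigma\sim p_t(\cdot\mid x_t)}\,c_t(\sigma)\le1\ \text{ for all }t\quad\Longrightarrow\quad\sum_t\ln c_t(f[x_t])\le\Delta.\tag{2}$$

Section 4 shows that every finite space has a generalizer with regret $\ln|\mathcal F|$.

Our algorithm takes a number of exercises $m$ and a search parameter $W\ge4$. Put $\gamma=1/W$ and $\rho=e^{-1/m}$. A *trial* of strategy $p$ from $x$ proceeds as follows.

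1. With probability $1-\rho$ it fails at once.
2. Otherwise it draws a plan from $p(\cdot\mid x)$, and fails if the plan is invalid.
3. It runs independent trials from the fringe problems in turn, and fails as soon as one of them fails.

A successful trial yields a solution of $x$. Each recursive call counts as one step, and a *short trial* is one that is stopped with failure after $M$ steps. We set
$$\eta=\frac1{m(b^k+1)},\qquad\xi=\frac{\gamma\eta}2,\qquad M=\Big\lceil m\ln\frac2\xi\Big\rceil,\qquad N=\Big\lceil\frac2{\xi^2}\ln\frac6{\eta\delta}\Big\rceil.$$

```
01 procedure RatioLearner
02   for t := 1 to m do
03     p_t := the generalizer's current strategy;  x_t := EXERCISE();
04     for y = x_t and each y in the fringe of some plan at x_t do
05       v := fraction of successes in N short trials of p_t from y;
06       Ψ_t(y) := γ + (1 − γ)v;
07     give the generalizer x_t and the score c_t of Equation 3;
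08   draw and store the random numbers for N short trials;
09   output the solver that tries Solve(p_t, x, k) for t = 1, ..., m;

10 procedure Solve(p, y, j)
11   run N short trials of p from y, using the stored random numbers;
12   if one succeeds then return its solution;
13   if j > 1 then for each move a that does not fail at y do
14     if Solve(p, y', j − 1) succeeds for all y' in R(y, a)
15       then return the composed solution;
16   return failure;
```

Figure 1: Learning from unordered exercises

RatioLearner, shown in Figure 1, estimates a smoothed probability of success before and after each plan (lines 04–06). It then gives the generalizer the score
$$c_t(\sigma)=\frac12\Big(1+\rho^2\,\frac{\Psi_t(\sigma)}{\Psi_t(x_t)}\Big),\tag{3}$$
represented by the table of values of $\Psi_t$. Scores always lie in $[\frac12,W]$. The learned solver searches the top $k$ layers exhaustively and uses trials below them (lines 10–16).

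**Theorem 1** *Let $1\le k\le L$, $W\ge4$ and $\epsilon,\delta\in(0,1)$. Suppose RatioLearner uses a generalizer of depth $k$ with regret $\Delta\ge0$ for $\mathcal F$, and*
$$m\ \ge\ \frac{100L}{k\epsilon}\Big(\frac{\Delta}{\ln W}+\ln\frac3\delta\Big).$$
*Then for every domain, target and natural distribution, its output has error at most $\epsilon$ with probability at least $1-\delta$. The number of expansions, generalizer calls and other operations is polynomial in $b^k$, $W$ and $m$, both in training and on each test problem.*

**Proof:** Let $V_t(y)$ be the probability that a trial of $p_t$ from $y$ succeeds. Put
$$\Phi_t(y)=\gamma+(1-\gamma)V_t(y)\in[\gamma,1],\qquad\lambda=\ln W>1.$$
For an exercise $y$ the plan $f[y]$ is valid, so we can define
$$z_t(y)=\ln\frac{\Phi_t(f[y])}{\Phi_t(y)}\le\lambda,\qquad\mu_t=\mathbb E_{y\sim P_e}\,z_t(y).$$
Call a natural problem $x$ *blocked* in round $t$ if at least $k$ nodes of depth less than $k$ in $T_f(x)$ have $V_t<\gamma$. Let $\beta_t$ be the $P$-probability of the blocked problems. All these quantities are determined before $x_t$ is drawn.

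We prove three claims. The first will show that the scores meet the premise of (2), the second that the target scores well while $\beta_t$ is large, and the third that its score is concentrated.

**Claim 1:** $\rho\,\mathbb E_{\sigma\sim p_t(\cdot\mid x)}\Phi_t(\sigma)\le\Phi_t(x)$ for every $x$.

For $u,v\in[0,1]$,
$$(\gamma+(1-\gamma)u)(\gamma+(1-\gamma)v)=\gamma+(1-\gamma)uv-\gamma(1-\gamma)(1-u)(1-v).$$
Dropping the last term and using induction on the length of the fringe gives $\Phi_t(\sigma)\le\gamma+(1-\gamma)V_t(\sigma)$. This also holds for an empty fringe and for an invalid plan. By the definition of a trial, $V_t(x)=\rho\,\mathbb E\,V_t(\sigma)$. Hence
$$\rho\,\mathbb E\,\Phi_t(\sigma)\le\rho\gamma+(1-\gamma)V_t(x)\le\Phi_t(x).$$

**Claim 2:** $\mu_t\ge k\lambda\beta_t/(2L)$.

In $T_f(x)$, a node of depth at least $k$ lies in the fringe of $f[y]$ for exactly one node $y$, its $k$th ancestor. A node of smaller depth lies in no such fringe. Summing over the nodes of the tree therefore gives
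$$\sum_{y\in T_f(x)}z_t(y)=\sum_{y\in T_f(x):\ \mathrm{depth}(y)<k}\ln\frac1{\Phi_t(y)}.\tag{4}$$
Every term on the right is nonnegative. If $V_t(y)<\gamma$ then $\Phi_t(y)<2\gamma$, and the term is at least $\ln(W/2)\ge\lambda/2$. So (4) is at least $k\lambda/2$ when $x$ is blocked. Dividing by $|T_f(x)|\le L$ and averaging over $x\sim P$ proves the claim.

**Claim 3:** Let $g(z)=\ln\frac{1+e^z}2$ and $\alpha=1/(10\lambda)$. Then $e^{-\alpha g(z)}\le1-\alpha z/2$ for all $z\le\lambda$.

We have $g(z)=z/2+\ln\cosh(z/2)$. For $|w|\le1$,
$$\ln\cosh w\ge\ln(1+w^2/2)\ge0.4w^2.$$
By convexity, $\ln\cosh w\ge0.4|w|$ for $|w|\ge1$. Hence $\ln\cosh(z/2)\ge\min(z^2,|z|)/10$.

Next, $|g(z)|\le|z|$ because $g(0)=0$ and $0<g'<1$. Also $|g(z)|\le\lambda$ because $-\ln2\le g(z)\le\lambda$. It follows that
$$\alpha g(z)^2\le\min(z^2,|z|)/10\le\ln\cosh(z/2).$$
Since $|\alpha g(z)|\le1$, we obtain $e^{-\alpha g}\le1-\alpha(g-\alpha g^2)\le1-\alpha z/2$, proving the claim.

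*Accuracy of the estimates.* A trial lasts more than $M$ steps with probability at most $\rho^M\le\xi/2$. By Hoeffding's inequality, the fraction $v$ in line 05 satisfies
$$\Pr\{|v-V_t(y)|>\xi\}\le2e^{-N\xi^2/2}\le\eta\delta/3.\tag{5}$$
At most $1/\eta$ estimates are made, so with probability at least $1-\delta/3$ all are within $\xi$. On this event,
$$\Psi_t(y)/\Phi_t(y)\in[1-\eta/2,\,1+\eta/2]\subseteq[e^{-\eta},e^\eta].$$
The ratio in (3) involves at most $b^k+1$ factors, and so
$$\rho\,\frac{\Phi_t(\sigma)}{\Phi_t(x_t)}\le\frac{\Psi_t(\sigma)}{\Psi_t(x_t)}\le\frac1\rho\,\frac{\Phi_t(\sigma)}{\Phi_t(x_t)}.$$
The upper bound and Claim 1 give $\mathbb E\,c_t(\sigma)\le1$. The lower bound gives $c_t(f[x_t])\ge\rho^3e^{g(z_t(x_t))}$. By (2),
$$\sum_{t=1}^mg(z_t(x_t))\le\Delta+3.\tag{6}$$

*Some round has few blocked problems.* The exercise $x_t$ is independent of the earlier rounds. By Claim 3, the conditional expectation of $e^{-\alpha g(z_t(x_t))}$ given those rounds is at most $1-\alpha\mu_t/2\le e^{-\alpha\mu_t/2}$. Therefore
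$$\mathbb E\exp\Big(\alpha\sum_t\big(\mu_t/2-g(z_t(x_t))\big)\Big)\le1.$$
By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_t\mu_t\le2\sum_tg(z_t(x_t))+20\lambda\ln\frac3\delta.\tag{7}$$
Let $\tau$ minimize $\beta_t$. When (6) and (7) both hold, Claim 2 gives
$$\beta_\tau\le\frac L{km}\Big(\frac{4\Delta+12}\lambda+40\ln\frac3\delta\Big)\le\frac L{km}\Big(\frac{4\Delta}\lambda+49\ln\frac3\delta\Big)\le\frac\epsilon2.$$

*The error of the output.* Suppose Solve$(p_\tau,y,j)$ fails on an exercise $y$. Then all the stored trials from $y$ fail. If $j>1$, the move $f(y)$ was tried, so Solve$(p_\tau,y',j-1)$ fails on some $y'\in R(y,f(y))$. Thus a failure on a natural problem $x$ yields $k$ nodes of $T_f(x)$, of depths $0,\dots,k-1$, at which all the stored trials fail.

Call $x$ *unlucky* if all the stored trials of $p_\tau$ fail at some node of $T_f(x)$ that has depth less than $k$ and $V_\tau\ge\gamma$. We have shown that the output fails only on blocked or unlucky problems.

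The stored random numbers are independent of $p_\tau$, and $\gamma>\xi$. By (5) and the union bound, a given $x$ is unlucky with probability at most
$$b^k\eta\delta/3\le\delta/(3m)\le\epsilon\delta/6.$$
By Markov's inequality, the unlucky problems have $P$-probability at most $\epsilon/2$, except with probability $\delta/3$. Adding the three failure probabilities proves the error bound.

Finally, training and each test run make at most $m(b^k+1)N$ short trials of at most $M$ steps each. Since $\ln(3/\delta)\le m$, all the counts are polynomial in $b^k$, $W$ and $m$. □

The proof uses (2) only for the target and only on the sequence that actually occurs. If that instance of (2) fails with some probability, we simply add that probability to $\delta$.

# 4 Learning General Hypothesis Spaces

In this section we construct generalizers for arbitrary hypothesis spaces and show that the resulting sample sizes are optimal. We count exercises and expansions, and place no limit on other computation. Throughout, $1\le k\le L$ and $\delta\le1/2$.

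## 4.1 Finite spaces

Let $\mathcal Q$ be a finite set of strategies. The *mixture generalizer* gives each of them initial weight 1. To draw a plan, it picks $q\in\mathcal Q$ with probability proportional to its weight and draws from $q$. After round $t$ it multiplies the weight of each $q$ by $\mathbb E_{\sigma\sim q(\cdot\mid x_t)}c_t(\sigma)$.

This update multiplies the total weight by $\mathbb E_{\sigma\sim p_t(\cdot\mid x_t)}c_t(\sigma)$. Under the premise of (2) the total weight never increases, so
$$\prod_t\mathbb E_{\sigma\sim q(\cdot\mid x_t)}c_t(\sigma)\le|\mathcal Q|\quad\text{for every }q\in\mathcal Q.\tag{8}$$

**Theorem 2** *Every finite space $\mathcal F$ can be learned to error $\epsilon$ with confidence $1-\delta$ from*
$$m=O\Big(\frac L{k\epsilon}\Big(\frac{\log_b|\mathcal F|}k+\ln\frac1\delta\Big)\Big)$$
*exercises, with a number of expansions polynomial in $b^k$ and $m$.*

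**Proof:** Let $\mathcal Q$ consist of the strategies $x\mapsto h[x]$ for $h\in\mathcal F$. By (8), the regret is at most $\ln|\mathcal F|$. Apply Theorem 1 with $W=\max(4,b^k)$. □

## 4.2 Spaces of finite dimension

A set of problems is *shattered* by $\mathcal F$ if one can assign two distinct moves to each of its members so that every way of choosing between them is realized by a policy in $\mathcal F$. The *Natarajan dimension* is the largest size of a shattered set. A space of dimension $d$ has at most $(rb^2)^d$ distinct restrictions to any $r\ge1$ problems (Natarajan, 1989b; Shalev-Shwartz & Ben-David, 2014, Lemma 29.4).

**Theorem 3** *Every space of Natarajan dimension $d\ge1$ can be learned to error $\epsilon$ with confidence $1-\delta$ from $O(\frac L{k\epsilon}(d+\ln\frac1\delta))$ exercises, with a number of expansions polynomial in this number and $b^k$.*

**Proof:** Put
$$\Lambda=\ln\frac6\delta,\qquad m=\Big\lceil\frac{1900L}{k\epsilon}(d+\Lambda)\Big\rceil,\qquad W=2mb^{k+2}.$$
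We use $2m$ preliminary exercises $y_1,\dots,y_{2m}$ to build a finite set $\mathcal Q$. We then run RatioLearner with the mixture generalizer on $m$ fresh exercises.

A *pattern* on a set $Y$ of problems is a function $y\mapsto h[y]$ on $Y$, with $h\in\mathcal F$. If $|Y|\le2m$, it is determined by the values of $h$ on a fixed set of at most $2mb^k$ problems. So there are at most $W^d$ patterns on $Y$.

Fix a total order on $S$. For a pattern $\pi$ on $Y$, define a strategy $q_\pi$ as follows. At $x\in Y$ it plays $\pi(x)$. At $x\notin Y$ it draws uniformly from the patterns on $Y\cup\{x\}$ that agree with $\pi$ on the elements preceding $x$, and plays the value of that pattern at $x$.

Let $Y_t=\{y_1,\dots,y_{t-1}\}$. Let $\mathcal Q$ contain $q_\pi$ for every pattern $\pi$ on every $Y_t$ with $m<t\le2m$. Then $|\mathcal Q|\le mW^d\le W^{d+1}$. After at most $2mb^k$ initial expansions, each draw or update needs at most $b^k$ more.

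Write $q_Y$ for the strategy of the target's pattern on $Y$, and define its loss at $x$ by
$$\ell(Y,x)=\min\Big\{1,\ \frac{-\ln q_Y(f[x]\mid x)}{\ln(2W)}\Big\}.$$

**Claim:** For $t\le2m$, we have $\sum_{i=1}^t\ell(\{y_j:j\le t,\ j\ne i\},\,y_i)\le d$.

A repeated $y_i$ contributes zero. For any other $y_i$, consider a uniformly random pattern on $\{y_1,\dots,y_t\}$. The probability appearing in the loss is the conditional probability that this pattern agrees with $f$ at $y_i$, given that it agrees with $f$ at all preceding elements. The product of these conditional probabilities over all distinct elements is the reciprocal of the number of patterns. It is therefore at least $W^{-d}$, which proves the claim.

For $m<t\le2m$, put $\ell_t=\ell(Y_t,y_t)$ and $r_t=\mathbb E_{x\sim P_e}\ell(Y_t,x)$. Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. We use these facts in three applications of Markov's inequality, each failing with probability at most $\delta/6$.

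First, condition on the multiset $\{y_1,\dots,y_t\}$ and on $y_{t+1},\dots,y_{2m}$. This fixes $\ell_{t+1},\dots,\ell_{2m}$. By exchangeability and the claim, the conditional mean of $\ell_t$ is at most $d/m$. Applying this for $t=m+1,\dots,2m$ in turn gives $\mathbb Ee^{\sum\ell_t}\le e^{2d}$. Hence $\sum\ell_t\le2d+\Lambda$.

Second, conditioning in the forward order gives $\mathbb Ee^{\sum(r_t/2-\ell_t)}\le1$. Hence $\sum r_t\le2\sum\ell_t+2\Lambda\le4d+4\Lambda$.

Third, let $Y$ be the set $Y_t$ with the smallest $r_t$. On the fresh exercises $x_1,\dots,x_m$,
$$\sum_i\ell(Y,x_i)\le2m\min_tr_t+\Lambda\le8d+9\Lambda.$$

Since scores lie in $[\frac12,W]$,
$$\mathbb E_{\sigma\sim q_Y(\cdot\mid x_i)}c_i(\sigma)\ge c_i(f[x_i])\max\Big\{q_Y(f[x_i]\mid x_i),\frac1{2W}\Big\}=c_i(f[x_i])\,(2W)^{-\ell(Y,x_i)}.$$
Together with (8), this shows that with probability at least $1-\delta/2$, implication (2) holds for the target with
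$$\Delta=(d+1)\ln W+(8d+9\Lambda)\ln(2W)\le18(d+\Lambda)\ln W.$$
Our $m$ then satisfies Theorem 1 with confidence parameter $\delta/2$, and the remark following that theorem completes the proof. □

## 4.3 A matching lower bound

We now consider learners that know $\mathcal F$ and the family of possible domains, and that discover the actual domain through exercises and expansions.

**Theorem 4** *Let $b\ge2$, $k,d\ge1$, $K=k+5<L$, $\epsilon\le1/4$ and $\delta\le1/8$. There is a family of domains and a space $\mathcal F$, of size $b^{Kd}$ and Natarajan dimension at most $d$, with the following property. Suppose a learner achieves error $\epsilon$ with confidence $1-\delta$ from $m$ exercises, and uses at most $b^k$ expansions for training and any one test problem together. Then*
$$m\ge\frac L{16K\epsilon}\Big(d+\ln\frac1\delta\Big).$$
*This holds even with unique solutions, a monotonic stage structure and difficulty labels.*

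**Proof:** A domain is specified by secrets $\theta_1,\dots,\theta_d\in[b]^K$. Its problems are a chain $u_1,\dots,u_{L-K}$ and $d$ combination locks. Lock $i$ consists of the pairs $(i,w)$, where $w$ is a string over $[b]$ of length less than $K$. Its *entrance* is the pair with $w$ empty.

- If $|w|<K-1$, move $a$ reduces $(i,w)$ to $(i,wa)$.
- If $|w|=K-1$, move $a$ reduces $(i,w)$ to $u_{L-K}$ when $wa=\theta_i$, and fails otherwise.
- On the chain, move 1 reduces $u_j$ to $u_{j-1}$ and solves $u_1$ outright. Other moves fail.

Solutions are unique, and the solution of an entrance has $L$ nodes. Giving difficulty $L-|w|$ to each solvable $(i,w)$ and difficulty $j$ to $u_j$ defines a monotonic stage structure. The label of an exercise can be read from its name, so it reveals nothing more.

The policy $f_\theta$ plays the next symbol of $\theta_i$ at $(i,w)$ when $w$ is a prefix of $\theta_i$, and plays move 1 everywhere else. These $b^{Kd}$ policies form $\mathcal F$.

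A shattered set contains no chain problem. Nor can it contain distinct $(i,w)$ and $(i,w')$ with $|w|\le|w'|$. Indeed, a move other than 1 at $(i,w')$ forces $w'$ to be a prefix of $\theta_i$, and this determines the move at $(i,w)$. So the dimension is at most $d$.

Draw the secrets uniformly at random. For $j\in\{1,d\}$, let $P$ give probability $2\epsilon/j$ to each of the first $j$ entrances and the remaining probability to $u_1$. An exercise falls in a given one of these locks with probability $2\epsilon K/(jL)$, whatever the secrets are.

Suppose no exercise falls in lock $i$. Conditional on the exercises, the other secrets and the learner's random choices, $\theta_i$ is still uniform. Simulate training and then the test on entrance $i$, for at most $b^k$ expansions, with every final move of lock $i$ failing. The real run agrees with this simulation until it expands $(i,w^*)$, where $w^*$ consists of the first $K-1$ symbols of $\theta_i$. So the real run can succeed only if $w^*$ is expanded in the simulation or appears in its output. The probability of this is at most
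$$(b^k+1)/b^{K-1}\le1/8.$$

Take $j=d$ and suppose $m\le Ld/(8K\epsilon)$. Each entrance is then solved with probability at most $1/4+1/8$. By Markov's inequality, with probability at least $1/4$ more than half the entrances are unsolved, and the error exceeds $\epsilon$. This contradicts $\delta\le1/8$. Hence $m>Ld/(8K\epsilon)$.

Now take $j=1$. The error exceeds $\epsilon$ with probability at least
$$\tfrac78(1-2\epsilon K/L)^m\ge\tfrac78e^{-4\epsilon Km/L}.$$
This must be at most $\delta$, so
$$m\ge\frac L{4K\epsilon}\ln\frac7{8\delta}\ge\frac L{8K\epsilon}\ln\frac1\delta.$$
Averaging the two bounds proves the theorem. □

To compare the upper and lower bounds, let $m_1$ be the sample size of Theorem 2 or Theorem 3 at $k=1$. At depth $k$ the corresponding algorithm uses at most $(b^km_1)^C$ expansions, for an absolute constant $C$. Given a budget of $b^\kappa\ge(bm_1)^{2C}$ expansions, we can run it with $k=\lfloor\kappa/(2C)\rfloor$. Theorem 4 applies with $k=\lceil\kappa\rceil$ and, for spaces of size at most $A$, with $d=\lfloor(\log_bA)/K\rfloor$. This gives the following.

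**Corollary 1** *For such a budget, with $\kappa+6<L$, $\epsilon\le1/4$ and $\delta\le1/8$, the optimal worst-case number of exercises is*

- *$\Theta\big(\frac L{\kappa\epsilon}(\frac{\log_bA}\kappa+\ln\frac1\delta)\big)$ over spaces of size at most $A$, provided $\log_bA\ge\kappa+6$;*
- *$\Theta\big(\frac L{\kappa\epsilon}(d+\ln\frac1\delta)\big)$ over spaces of Natarajan dimension at most $d$, for $d\ge1$.*

# 5 Learning Control Rules

We now give a representation for which the generalizer runs in polynomial time. Let $\mathcal U$ be a pool of subsets of $S$, each with a polynomial-time membership test. A *rule* $\langle U,a\rangle$ selects move $a$ on the problems in $U\in\mathcal U$. Let $\mathcal F_s$ consist of the policies given by at most $s$ rules whose sets partition $S$.

Pools of polynomial size include the conjunctions of a constant number of literals and the rectangles of a grid. Macro-tables with a known feature order also have this form, with one set for each possible first misplaced feature and its value.

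**Theorem 5** *The space $\mathcal F_s$ can be learned to error $\epsilon$ with confidence $1-\delta$ from $\lceil\frac{100L}\epsilon(s+\ln\frac3\delta)\rceil$ unlabeled exercises. The learner and its output run in time polynomial in this number, $b$, $|\mathcal U|$ and the cost of a membership test.*

**Proof:** Take $k=1$. We use the specialists method of Freund, Schapire, Singer, and Warmuth (1997). Give each of the $b|\mathcal U|$ rules weight 1. At $x$, choose among the rules $\langle U,a\rangle$ with $x\in U$ in proportion to their weights, and play the chosen rule's move. After round $t$, multiply the weight of each $\langle U,a\rangle$ with $x_t\in U$ by $c_t(a)$.

Under the premise of (2), the total weight of the updated rules does not increase. So no weight ever exceeds $b|\mathcal U|$. Exactly one rule of the target is updated in each round. Hence $\prod_tc_t(f(x_t))$ is the product of the final weights of the target's rules, and the regret is at most $s\ln(b|\mathcal U|)$. Apply Theorem 1 with $W=\max(4,b|\mathcal U|)$. □

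The sample size does not depend on the size of the pool. Tadepalli's result for control rules requires exercises to be uniquely solvable, and Theorem 5 does not.

In fact, Solve-and-Generalize can need exponential search for these spaces. Take one lock of length $K$ with $b=2$, leading to a trivial problem, and add two problems $x$ and $y$. At $y$, move 1 leads to the trivial problem and move 2 leads to the entrance of the lock. At $x$, move 1 fails and move 2 leads to $y$. Consider lookup tables with one entry for each depth of the lock and one entry shared by $x$ and $y$.

A table that plays move 1 on the shared entry solves $y$, the only subproblem of $x$. Given this table and the exercise $x$, Solve-and-Generalize must return a table that solves $x$. That table must play move 2 on the shared entry, and so it must spell out the secret. Finding it takes $\Omega(2^K)$ expansions in the worst case. Theorem 5 learns the same space in polynomial time.

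# 6 Learning with a Solve-and-Generalize Routine

For comparison, we return to the hypotheses of (1). Exercises now carry levels $1,\dots,L$, and the target reduces each one to subproblems of lower level. Given a solver $H$, a level $l$ and the training exercises of that level, Solve-and-Generalize returns in polynomial time a solver in $\mathcal F$ that

(a) solves every exercise of level below $l$ that $H$ solves, and

(b) solves each given exercise $x$ for which $H$ solves all of $R(x,f(x))$.

Tadepalli's ExerciseLearner calls the routine once per level, producing $H_1,\dots,H_L$. Let $F_l$ be the set of exercises of level $l$ on which $H_l$ fails although $H_{l-1}$ solves all their subproblems. His bound on failure regions means that, for a given target, each $F_l$ has at most $B$ possible values.

**Theorem 6** *Under these hypotheses, ExerciseLearner achieves error $\epsilon$ with confidence $1-\delta$ from $m\ge\frac L\epsilon(L\ln B+\ln\frac1\delta)$ exercises. If the routine can be called on the levels in any order and satisfies (a) for exercises of every level, then $m\ge\frac L\epsilon(\ln|\mathcal F|+\ln\frac1\delta)$ exercises suffice in polynomial time.*

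**Proof:** For every set $F$ of problems,
$$\Pr_{x\sim P}\{T_f(x)\text{ meets }F\}\le L\,P_e(F).\tag{9}$$
A fixed set with $P_e(F)>\epsilon/L$ contains no training exercise with probability at most $e^{-\epsilon m/L}$.

For the first statement, let $F=\bigcup_lF_l$. By (b), it contains no training exercise. It has at most $B^L$ possible values, so $P_e(F)\le\epsilon/L$ with probability at least $1-\delta$.

If $H_L$ fails on a natural problem $x$ of level $l$, then so does $H_l$, by (a). Either $x\in F_l$, or $H_{l-1}$ fails on a subproblem of some level $l'<l$. In the second case $H_{l'}$ also fails on that subproblem, again by (a). Descending in this way, we find that $T_f(x)$ meets $F$. Now (9) bounds the error.

For the second statement, start with $H=H_L$. Call the routine on $H$ at each level. If some result solves more training exercises than $H$, replace $H$ by it and repeat. There are at most $m$ replacements.

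For the final $H$, let $F(H)$ be the set of exercises on which $H$ fails although it solves all their subproblems. A training exercise in $F(H)$ would permit another replacement, so there is none. The set $F(H)$ has at most $|\mathcal F|$ possible values, and it meets the tree of every natural problem on which $H$ fails. The union bound and (9) finish the proof. □

The last step of the original proof of (1) bounds the error within each level separately, whereas Theorem 6 bounds the total error.

Tadepalli's routine Learn-Select-Rules only enlarges select-sets within those of the target, so it never loses a solved exercise. The second statement therefore saves a factor of $L$ in his application to symbolic integration.

# 7 Discussion and Related Work

The closest work is that of Natarajan (1989a) and Tadepalli (2008), who give sufficient conditions for learning from exercises. To our knowledge, neither a general bound linear in $L$ nor a tight tradeoff with search was known for this model.

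When every move has a single subproblem, exercises resemble resets to an expert's states in reinforcement learning. This setting is studied by Kakade and Langford (2002), by Bagnell, Kakade, Ng, and Schneider (2003), and by Ross and Bagnell (2014). Our algorithm shares its outline with the no-regret policy iteration of Ross and Bagnell, which evaluates the current policy from such states and passes the results to an online learner. Their guarantee is the horizon times the average regret. With the standard bound for exponential weights, it gives order $L^2\ln|\mathcal F|/\epsilon^2$ states at constant confidence. So polynomial search in the single-subproblem case is already implicit in that literature. Our contributions are the optimal rate, its dependence on search, and its validity for branching solutions.

Krishnamurthy, Li, and Sekhari (2025) and G. Li (2026) study the harder setting in which the reset distribution only covers the relevant states. Equation 4 relies on the exact exercise distribution. When complete solutions are supplied, the sample size need not grow with their length (Foster, Block, & Misra, 2024; Z. Li, 2026). Theorem 4 shows that with exercises it must. Rajaraman et al. (2026) obtain subpolynomial dependence on length for semiautomata, in a model where the learner chooses which intermediate states to see.

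Several of our tools have precedents. Equation 4 is a logarithmic form, for trees, of the performance difference lemma of Kakade and Langford (2002). Reweighting by success probability appears in Dayan and Hinton (1997). The mixture bound (8) is the standard argument of universal portfolio selection (Cover, 1991), and averaging a ratio with 1 is used in Soft-Bayes (Orseau, Lattimore, & Legg, 2017). Combination locks are a standard source of lower bounds.

In Theorem 3, the pairing of backward and forward martingales is due to Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023). Leave-one-out logarithmic loss is studied by Fogel and Feder (2025), and Wu and Szpankowski (2026) obtain optimal logarithmic regret for VC classes with random features. We claim no novelty for that ingredient.

Our results have three main limitations.

1. The moves must be enumerable, which an abstract Solve-and-Generalize routine does not require.
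2. The generalizers of Section 4 can take exponential time. Polynomial time needs an efficient generalizer, as in Theorem 5, or the hypotheses of Theorem 6.
3. When each level has its own independent knowledge, $\ln|\mathcal F|$ can be of order $L\ln B$ or more. The saving of a factor $L$ over (1) applies when knowledge is shared across levels.

# 8 Conclusions and Future Work

Exercises need not be sorted, labeled or uniquely solvable to be useful. A number linear in the size of the solutions suffices, and we have determined up to constants how far additional search can reduce it in the worst case.

Several questions remain. We do not know whether the optimal rates can be reached in polynomial time given only an optimization oracle for $\mathcal F$. It would also be useful to find efficient generalizers for more representations and for lookahead $k>1$. Finally, our lower bound uses the uniform choice of a node in the solution tree. How much a teacher can save by choosing exercises differently is open.
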